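\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Oopen}{\mathring\Omega}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{hyp}{Hypothesis}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Control to consensus of bounded-confidence dynamics\\ with time-varying weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study opinion dynamics with a finite confidence radius, controlled only through the agents' weights of influence. The interaction force is Lipschitz, and attractive within the radius. We prove that, in any dimension, every bounded population with a connected confidence graph can be steered to consensus. The control conserves the total mass and is bounded, with a bound depending on the data. The result covers both the particle system and its mean-field equation. On the line, connectivity is also necessary, and the reachable targets are exactly the interior points of the initial convex hull. In any dimension, the same description of the targets holds for the mean-field equation if the initial support is topologically connected and spans the space, and the kernel has zero slope at the confidence radius. For such kernels, four agents in the plane show that connectivity of the graph alone does not give all interior targets.
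\end{abstract}

\section*{Introduction}

In the bounded-confidence model of Hegselmann and Krause \cite{HK}, two agents ignore each other once their opinions are too far apart. Its characteristic behavior is \emph{fragmentation}: a population that is initially connected may split into clusters that never communicate again \cite{MT}. Several ways of intervening in such systems are known. One can add a force \cite{PRT}, insert strategic agents \cite{Kurz}, restrict each agent's motion so that it keeps its neighbors \cite{AOSY,LMW}, or strengthen the links that are about to break \cite{JE}.

A more indirect mechanism comes from the model of \cite{MPP}, in which each agent carries a \emph{weight of influence} that evolves in time. Its large-population limits are established in \cite{AP,PD}. Piccoli and Pouradier Duteil \cite{PP} took the growth rates of the weights as controls, and proved approximate controllability of the barycenter to interior points of the initial convex hull. They assume that the interaction is positive at all distances. Consensus then occurs without any control, and only its location is at stake. They also formulate the control problem for the mean-field equation, and leave it open.

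This paper asks whether the weights alone can \emph{create} consensus when the confidence radius is finite. The difficulty is that a weight acts on all the neighbors of an agent at once. Raising it to save one link drags the other neighbors away from their own contacts. The closest result that we know is due to Nugent, Gomes and Wolfram \cite[Theorem 3.1]{NGW}. In a degree-normalized model on the line, they steer a connected finite population to any interior target, using an independent control on each of the $N(N-1)$ directed edges. This allows them to move one agent while the others are almost frozen. With only $N$ weights, that operation is not available.

We show that weights nevertheless suffice. Throughout, the force is Lipschitz and attractive within the confidence radius, and it need not be monotone. In every dimension, any compactly supported population with a connected confidence graph can be brought to consensus by a bounded, mass-preserving control of finite duration (Theorem \ref{th:consensus}). Here consensus concerns every agent, so it cannot be obtained by removing the weight of those who disagree. The bound and the duration depend on the data, but they are uniform along particle approximations of a given measure.

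We then turn to the location of the consensus. On the line, a target is reachable if and only if the graph is connected and the target is interior to the convex hull (Theorem \ref{th:line}). For kernels with zero slope at the confidence radius, this fails in the plane (Proposition \ref{prop:example}). For the same kernels, the obstruction disappears when the support is topologically connected: the mean-field equation is then exactly controllable to every interior point of the convex hull, in any dimension (Theorem \ref{th:meanfield}). Lastly, if the support is topologically connected and the total mass may vary, arbitrarily small controls enforce consensus (Theorem \ref{th:small}).

The main tool is a feedback that computes the weights by solving a matrix scaling problem. We choose its marginals to be rationally independent, so that the problem has no solution on a disconnected graph. Its optimal value turns out to be monotone along the dynamics, which keeps the graph connected. Several ingredients are borrowed. The variational approach to matrix scaling is classical \cite{Sink,RS}, and barrier functions for connectivity appear in \cite{JE,ZP}. Our choice of leaders follows the construction of connected dominating sets in \cite{WAF}. In Section \ref{sec:mf}, we glue controls by a partition of unity, as in Artstein's theorem \cite{Art}.

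\section{Control problems}

We normalize the confidence radius and the initial total mass to $1$, and write $\phi(x)=a(|x|)x$ for $x\in\R^d$. The controlled system of \cite{PP} is
\begin{equation}\label{eq:micro}
\dot x_i=\sum_{j=1}^N m_j\,\phi(x_j-x_i),\qquad \dot m_i=m_iu_i,\qquad m_i(0)>0,
\end{equation}
and its mean-field counterpart is
\begin{equation}\label{eq:mf}
\partial_t\mu+\nabla\cdot(V[\mu]\mu)=u\mu,\qquad V[\mu](x)=\int\phi(y-x)\,d\mu(y).
\end{equation}
The following assumption is in force throughout the paper.

\begin{hyp}\label{hyp:a}
The function $a$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$. The map $\phi$ is Lipschitz, with constant $L$.
\end{hyp}

In particular $a\le L$ and $|\phi|\le L$. The next assumption holds whenever $a$ is differentiable at $1$. It is used only in Proposition \ref{prop:example} and Section \ref{sec:mf}.

\begin{hyp}\label{hyp:flat}
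The function $\omega(\eta):=\max_{s\ge1-\eta}a(s)$ satisfies $\omega(\eta)=o(\eta)$ as $\eta\to0^+$.
\end{hyp}

Let $\mu_0$ be a probability measure with compact support $K_0$. Controls $u(t,x)$ are bounded, measurable, and uniformly Lipschitz in $x$. We solve \eqref{eq:mf} along characteristics: $\mu_t=(X_t)_\#\nu_t$, where
\begin{equation}\label{eq:flow}
\partial_tX_t(x)=\int\phi\big(X_t(y)-X_t(x)\big)\,d\nu_t(y),\qquad X_0(x)=x\in\R^d,
\end{equation}
and $\nu_t=\rho_t\mu_0$, with $\partial_t\rho_t=\rho_t\,u(t,X_t)$ and $\rho_0=1$. The Cauchy--Lipschitz theorem in spaces of continuous functions gives a unique global solution. System \eqref{eq:micro} is the case of a finitely supported $\mu_0$, so we treat both models together.

The points of $K_t:=X_t(K_0)=\supp\mu_t$ are called \emph{agents}, and we set $\Omega_t:=\conv K_t$. We say that \emph{consensus at $x^*$} occurs if $\max_{x\in K_t}|x-x^*|\to0$ as $t\to\infty$. A control is \emph{admissible} if it vanishes after a finite time and conserves mass, that is, $\int u\,d\mu_t=0$ for almost every $t$. We denote by $\Reach(\mu_0)$ the set of consensus points produced by admissible controls.

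\begin{problem}\label{pb:1}
For which $\mu_0$ is $\Reach(\mu_0)$ nonempty?
\end{problem}
\begin{problem}\label{pb:2}
Which targets belong to $\Reach(\mu_0)$?
\end{problem}

\begin{definition}
A compact set $K\subset\R^d$ is \emph{chained} if its confidence graph is connected: any two of its points are joined by a finite sequence in $K$ whose steps have length less than $1$.
\end{definition}

From now on, the word \emph{connected}, applied to a subset of $\R^d$, has its topological meaning. Connected compact sets are chained. Balls $B(x,r)$ are open, and $\Delta_k$ is the simplex of probability vectors in $\R^k$. We use the support function and its average over the unit sphere,
\[
h_K(e)=\max_{x\in K}e\cdot x,\qquad W(K)=\int_{\mathbb S^{d-1}}h_K(e)\,de\ \in[0,\diam K],
\]
where $de$ is the uniform probability measure. We first collect some standard facts (compare \cite{MPP,PP}).

\begin{prop}\label{prop:basic}
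Let $X$ solve \eqref{eq:flow} for any measurable family $(\nu_t)$ of probability measures on $K_0$. Then $X_t$ is a homeomorphism of $\R^d$, and both $X_t$ and $X_t^{-1}$ are $e^{Lt}$-Lipschitz. Moreover:
\begin{enumerate}
\item[(i)] The sets $\Omega_t$ are nonincreasing. If $\nu_t$ is constant, so is the barycenter $\int X_t\,d\nu_t$.
\item[(ii)] If at some time the agents form two or more compact groups whose convex hulls are at mutual distance at least $1$, consensus does not occur.
\item[(iii)] If $\diam K_s<1$, then $\diam K_t\le e^{-a_*(t-s)}\diam K_s$ for $t\ge s$, where $a_*=\min_{[0,\diam K_s]}a$.
\end{enumerate}
Finally, if the interior $\Oopen_0$ is nonempty, then $\Reach(\mu_0)\subset\Oopen_0$.
\end{prop}

\begin{proof}
The map $X_t$ is the flow of an $L$-Lipschitz field $V_t$. At a maximizer $x$ of $e\cdot x$ on $K_t$ we have $e\cdot V_t(x)\le0$, so $h_{K_t}(e)$ is nonincreasing. The statement on the barycenter follows because $\phi$ is odd. For (ii), solve the equation separately for each group. The hulls shrink, so the groups do not interact, and by uniqueness we obtain the full solution. For (iii), let $x,y$ realize the diameter. For $z\in K_t$, the numbers $(x-y)\cdot(z-x)$ and $(y-x)\cdot(z-y)$ are nonpositive, with sum $-|x-y|^2$. Hence $(x-y)\cdot(V_t(x)-V_t(y))\le-a_*|x-y|^2$.

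For the last assertion, fix $e$ and set $g_t=h_{K_0}(e)-e\cdot X_t\ge0$ on $K_0$. Then $\partial_tg_t\ge-Lg_t$ and $g_0\not\equiv0$, so $\int g_T\rho_T\,d\mu_0>0$ for all $T$. If the control vanishes after $T$, a consensus point must be the barycenter of $\mu_T$. It therefore lies on no supporting hyperplane of $\Omega_0$.
\end{proof}

It is convenient to work with idealized controls that move the mass instantly between finitely many agents.

\begin{definition}
A \emph{strategy} consists of leaders $z_1,\dots,z_k\in K_0$, a time $T$ and a measurable map $w:[0,T]\to\Delta_k$. It leads from $K_0$ to $K_T=X_T(K_0)$, where $X$ solves \eqref{eq:flow} with $\nu_t=\sum_jw_j(t)\delta_{z_j}$.
\end{definition}

Strategies can be concatenated. They can also be approximated by admissible controls, in a way that does not depend on the number of agents.

\begin{definition}\label{def:unif}
A sequence of probability measures $\mu_0^N$ \emph{approximates} $\mu_0$ if $\mu_0^N\rightharpoonup\mu_0$ and $\sup_{x\in\supp\mu_0^N}\dist(x,K_0)\to0$. We say that $\mu_0$ is \emph{uniformly controllable to consensus} (respectively, \emph{to $x^*$}) if there exist $\alpha,T$ with the following property. For every approximating sequence and all large $N$, some admissible control with $|u|\le\alpha$, vanishing after $T$, steers $\mu_0^N$ to consensus (respectively, to consensus at $x^*$).
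\end{definition}

The constant sequence $\mu_0^N=\mu_0$ is allowed. So is, almost surely, the sequence of empirical measures of independent samples of $\mu_0$.

\begin{prop}\label{prop:real}
\begin{enumerate}
\item[(i)] If a strategy leads from $K_0$ to a set of diameter less than $1$, then $\mu_0$ is uniformly controllable to consensus.
\item[(ii)] Let $0<r\le1/2$. Suppose that $w^\lambda$, $\lambda\in\bar B(x^*,r)$, are strategies with the same leaders and the same final time, that $\lambda\mapsto w^\lambda$ is continuous in $L^1$, and that $K_T^\lambda\subset B(\lambda,r)$ for all $\lambda$. Then $\mu_0$ is uniformly controllable to $x^*$.
\end{enumerate}
\end{prop}

\begin{proof}
For $\varepsilon\in(0,1)$, put $\beta=\frac12\min_j\mu_0(B(z_j,\varepsilon))>0$. Let $\mu$ be any probability measure supported within distance $\varepsilon$ of $K_0$, with $\mu(B(z_j,\varepsilon))\ge\beta$ for all $j$. For fixed $\varepsilon$, this includes $\mu_0^N$ for large $N$. Let $b_j$ be the multiple of $(2\varepsilon-|x-z_j|)_+$ with $\int b_j\,d\mu=1$, so that $b_j\le2/\beta$. Extend $w$ by $(1,0,\dots,0)$ after $T$, and set, for $t\le T$,
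\[
\tilde w(t)=\frac1\varepsilon\int_t^{t+\varepsilon}w,\qquad
\chi(t)=(1-\varepsilon)\min(t/\varepsilon,1),\qquad
\rho_t=1-\chi(t)+\chi(t)\sum_j\tilde w_j(t)b_j .
\]
For $t\ge T$, let $\rho_t=\rho_T$. Then $\rho_0=1$, $\rho_t\ge\varepsilon$, $\int\rho_t\,d\mu=1$ and $|\partial_t\rho_t|\le6/(\varepsilon\beta)$. Let $\tilde X$ solve \eqref{eq:flow} with $\nu_t=\rho_t\mu$. It is the flow associated with the admissible control
\[
u(t,\cdot)=(\partial_t\log\rho_t)\circ\tilde X_t^{-1},\qquad |u|\le\alpha:=6/(\varepsilon^2\beta).
\]
Comparing it with the flow $X$ of the strategy gives
\[
\|\tilde X_t-X_t\|_\infty\le L\int_0^t\Big(2\|\tilde X_s-X_s\|_\infty+2(1-\chi)+\sum_j|\tilde w_j-w_j|+2\varepsilon e^{LT}\Big)ds .
\]
By Gronwall's lemma, $\tilde X_T(\supp\mu)$ lies within distance $o(1)$ of $K_T$ as $\varepsilon\to0$. This is uniform in $\mu$, and in $w$ ranging over a compact subset of $L^1$. Statement (i) now follows from Proposition \ref{prop:basic}.

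In (ii), compactness gives $\max_\lambda\max_{x\in K_T^\lambda}|x-\lambda|<r$. Fix $\varepsilon$ so that $\tilde X^\lambda_T(\supp\mu)\subset B(\lambda,r)$ for all $\lambda$ and $\mu$. Consensus then occurs at $c(\lambda)=\int\tilde X_T^\lambda\rho_T^\lambda\,d\mu$. The map $c$ is continuous and $|c(\lambda)-\lambda|<r$. By Brouwer's theorem, $\lambda\mapsto x^*+\lambda-c(\lambda)$ has a fixed point in $\bar B(x^*,r)$, and there $c(\lambda)=x^*$.
\end{proof}

\begin{remark}
For a fixed finite system, the control can be made \emph{sparse}, with at most two active components at each time, at the price of a larger bound. On each interval of a fine time grid, realize the increment of $m$ by $N-1$ successive exchanges of mass with agent $N$. The new path of weights is uniformly close to the old one and is continuous in $\lambda$, so the proof still applies. Two is the smallest number compatible with mass conservation, as observed in \cite{PP}.
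\end{remark}

\section{Control with constant total mass}\label{sec:cons}

\subsection{A feedback that preserves connectivity}

We give all the mass to leaders that do not see each other, and that consequently do not move. Their weights are then used to keep some other agents, the relays, in range of several leaders.

\begin{definition}
A finite subset $S=\{s_1,\dots,s_k\}$ of a compact set $K$ is a \emph{backbone} of $K$ if:
\begin{itemize}
\item $|s_i-s_j|\ge1$ for $i\ne j$, and $K\subset\bigcup_jB(s_j,1)$;
\item there are \emph{relays} $y_1^0,\dots,y_n^0\in K$, $n\ge1$, such that the bipartite graph between relays and leaders with edge set $\Gamma=\{(i,j):|y_i^0-s_j|<1\}$ is connected.
\end{itemize}
\end{definition}

Any further agent may be added to the list of relays, and a set with a backbone is chained. Conversely, \emph{every point of a chained set belongs to a backbone}. Indeed, take this point as $s_1$ and as $y_1^0$. If the unit balls around $s_1,\dots,s_j$ do not cover $K$, a chain from $s_1$ to an uncovered point contains a step from a covered point $y^0_{j+1}$ to an uncovered point $s_{j+1}$. The construction stops because $K$ is bounded.

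Fix a backbone and its relays. For $w\in(0,\infty)^k$, set
\[
G(x)=\int_{|x|}^\infty sa(s)\,ds,\qquad U_w(x)=\sum_{j=1}^kw_jG(x-s_j).
\]
Then $G(x)>0$ if and only if $|x|<1$, and $\nabla U_w(x)=\sum_jw_j\phi(s_j-x)$ is the velocity field created by the leaders.

Choose positive numbers $(c_{ij})_{(i,j)\in\Gamma}$ that are linearly independent over $\mathbb Q$, and put $c_{ij}=0$ outside $\Gamma$. Let $q_i=\sum_jc_{ij}$, $p_j=\sum_ic_{ij}$ and $Q=\sum_{i,j}c_{ij}$. For a set $I$ of relays and a set $J$ of leaders,
\[
q(I)-p(J):=\sum_{i\in I}q_i-\sum_{j\in J}p_j=\sum_{(i,j)\in\Gamma}c_{ij}\big(\mathbf 1_I(i)-\mathbf 1_J(j)\big).
\]
This vanishes only if no edge of $\Gamma$ leaves $I\cup J$. As $\Gamma$ is connected, there is $\gamma>0$ such that
\begin{equation}\label{eq:gap}
|q(I)-p(J)|\ge\gamma\quad\text{unless $I$ and $J$ are both empty or both full.}
\end{equation}
For $y\in(\R^d)^n$, define, with values in $[-\infty,\infty)$,
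\[
\Phi(y,w)=\sum_{(i,j)\in\Gamma}c_{ij}\log\frac{U_w(y_i)}{w_j}
=\sum_iq_i\log U_w(y_i)-\sum_jp_j\log w_j,\qquad F(y)=\inf_{w\in(0,\infty)^k}\Phi(y,w).
\]
The function $\Phi$ is unchanged when $w$ is multiplied by a positive constant. Since $U_w(y_i)\ge w_jG(y_i-s_j)$,
\begin{equation}\label{eq:F0}
F(y^0)\ge\sum_{(i,j)\in\Gamma}c_{ij}\log G(y_i^0-s_j)>-\infty .
\end{equation}

\begin{prop}\label{prop:scaling}
For every $b\in\R$ there exist $\theta,\kappa>0$ such that, whenever $F(y)\ge b$:
\begin{enumerate}
\item[(i)] the bipartite graph $\Gamma_\theta(y)=\{(i,j):G(y_i-s_j)\ge\theta\}$ is connected;
\item[(ii)] $\Phi(y,\cdot)$ has a unique minimizer $w(y)$ with $\sum_jw_j=1$, and $w_j(y)\ge\kappa$ for all $j$.
\end{enumerate}
The set $\{F>-\infty\}$ is open, $w$ and $F$ are $C^1$ on it, and $w=w(y)$ satisfies
\begin{equation}\label{eq:scaling}
\sum_iq_i\frac{w_jG(y_i-s_j)}{U_w(y_i)}=p_j,\qquad
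\nabla_{y_i}F(y)=q_i\frac{\nabla U_w(y_i)}{U_w(y_i)} .
\end{equation}
\end{prop}

\begin{proof}
Let $C_0=k\max(1,G(0))$, and choose $\theta\in(0,1)$ with $Q\log C_0+\gamma\log\theta<b$. For a set $J$ of leaders, let $\mathcal N(J)$ be the set of relays adjacent to $J$ in $\Gamma_\theta(y)$. Test $\Phi$ with $w_j=1$ on $J$ and $w_j=\theta$ elsewhere. Then $U_w(y_i)\le C_0$ for all $i$, and $U_w(y_i)\le C_0\theta$ for $i\notin\mathcal N(J)$. Hence
\[
b\le Q\log C_0+\big(p(J)-q(\mathcal N(J))\big)\log\theta ,
\]
which forces $p(J)-q(\mathcal N(J))<\gamma$. Taking $J$ full and using \eqref{eq:gap}, we see that every relay has a neighbor. For the other sets, \eqref{eq:gap} gives
\begin{equation}\label{eq:hall}
q(\mathcal N(J))\ge p(J)+\gamma\qquad\text{if }\ \emptyset\ne J\subsetneq\{1,\dots,k\}.
\end{equation}
Adding \eqref{eq:hall} for $J$ and $J^c$ shows that $\mathcal N(J)$ and $\mathcal N(J^c)$ intersect. This proves (i).

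Now normalize $w$ by $\min_jw_j=1$, and put $J_\tau=\{j:\log w_j>\tau\}$. We have
\[
\log U_w(y_i)\ge\log\theta+\max\{\log w_j:(i,j)\in\Gamma_\theta(y)\}.
\]
Summing over $i$ and using \eqref{eq:hall}, we get
\begin{equation}\label{eq:coercive}
\Phi(y,w)\ge Q\log\theta+\int_0^\infty\big(q(\mathcal N(J_\tau))-p(J_\tau)\big)d\tau
\ge Q\log\theta+\gamma\log\frac{\max_jw_j}{\min_jw_j}.
\end{equation}
Since $\Phi(y,\mathbf 1)\le Q\log C_0$, minimizers exist, and they satisfy $\max_jw_j/\min_jw_j\le(C_0/\theta)^{Q/\gamma}$. This yields $\kappa$. At points near $y$, inequality \eqref{eq:coercive} holds with $\theta/2$ in place of $\theta$, so $\{F>-\infty\}$ is open.

In the variables $\log w_j$, the Hessian of $\Phi$ is the quadratic form $\zeta\mapsto\sum_iq_i\operatorname{Var}_i(\zeta)$. Here $\operatorname{Var}_i$ is the variance for the probability vector $\big(w_jG(y_i-s_j)/U_w(y_i)\big)_j$. By (i), this form vanishes only on constant vectors. The normalized minimizer is therefore unique, and it is $C^1$ in $y$ by the implicit function theorem. The first identity in \eqref{eq:scaling} is $\nabla_w\Phi=0$, and the second follows by the chain rule.
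\end{proof}

By a \emph{phase} based on $S$, we mean the strategy with leaders $S$ and weights $w(y(t))$, where $y(t)$ lists the current positions of the relays.

\begin{prop}\label{prop:phase}
A phase is defined for all $t\ge0$ and has the following properties.
\begin{enumerate}
\item[(i)] The leaders are at rest, and $S$ remains a backbone of $K_t$. There are $\theta,\kappa>0$ such that, for all $t$, the graph $\Gamma_\theta(y(t))$ is connected and $\min_jw_j\ge\kappa$.
\item[(ii)] $\max_{x\in K_t}\dist(x,\conv S)\to0$ as $t\to\infty$.
\item[(iii)] Let $(i_0,j_0)\in\Gamma$. There is $a_*>0$ such that, for every $\varepsilon>0$, a suitable choice of the $c_{ij}$ gives, at all times,
\[
a(|y_{i_0}-s_{j_0}|)\ge a_*,\qquad \sum_{j\ne j_0}w_jG(y_{i_0}-s_j)\le\varepsilon\,w_{j_0}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The leaders are at rest because they are at mutual distance at least $1$. The relays solve $\dot y_i=\nabla U_{w(y)}(y_i)$, a locally Lipschitz equation on $\{F>-\infty\}$. By \eqref{eq:scaling},
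\[
\frac{d}{dt}F(y)=\sum_iq_i\frac{|\nabla U_w(y_i)|^2}{U_w(y_i)}\ge0 .
\]
The set $\{F\ge F(y^0)\}$ is bounded, and it is closed since $F$ is upper semicontinuous. The solution is thus global, and Proposition \ref{prop:scaling} applies with $b=F(y^0)$. The velocity field vanishes outside $\bigcup_jB(s_j,1)$, so by uniqueness no agent leaves this set. This proves (i).

For (ii), follow any agent $x(t)$, and set $A(t)=\sum_jw_ja(|s_j-x|)$. If $P$ is the projection onto $\conv S$, then $(x-Px)\cdot(s_j-Px)\le0$, so
\[
\frac{d}{dt}|x-Px|^2\le-2A\,|x-Px|^2 .
\]
We claim that $\int_0^\infty A=\infty$. Otherwise $x(t)$ has a limit $x_\infty$, because $|\dot x|\le A$. Since $w_j\ge\kappa$, this limit satisfies $|s_j-x_\infty|\ge1$ for all $j$, and in particular $x_\infty\ne x(0)$. Whenever $|s_j-x|<1$,
\[
2(s_j-x)\cdot(x-x_\infty)=|s_j-x_\infty|^2-|s_j-x|^2-|x-x_\infty|^2\ge-|x-x_\infty|^2 .
\]
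Hence $\frac d{dt}|x-x_\infty|^2\ge-A|x-x_\infty|^2$. As $A$ is integrable, $x(t)$ cannot tend to $x_\infty$, a contradiction. So $|x-Px|$ decreases to $0$ for every agent, and the convergence is uniform by Dini's theorem.

For (iii), relabel so that $i_0=j_0=1$. Take $c_{11}=\Lambda$ large, outside the rational span of the other coefficients, which stay fixed. Below, $C$ is independent of $\Lambda$ and $t$. Let $g=G(y_1^0-s_1)>0$. Use \eqref{eq:F0}, and test $\Phi$ with $w=(1,\sigma,\dots,\sigma)$, where $\sigma=g/(4kG(0))$:
\[
\Lambda\log g-C\le F(y^0)\le F(y(t))\le\Lambda\log\big(G(y_1(t)-s_1)+g/4\big)+C .
\]
For large $\Lambda$, this gives $G(y_1(t)-s_1)\ge g/2$ for all $t$. We take $a_*=\min\{a(|x|):G(x)\ge g/2\}$. Finally, let $R=\sum_{j\ge2}w_jG(y_1-s_j)$. Summing the first identity of \eqref{eq:scaling} over $j\ge2$ gives $q_1R/U_w(y_1)\le Q-p_1\le C$. Thus $\Lambda R\le C(w_1G(0)+R)$, and $R\le\varepsilon w_1$ for large $\Lambda$.
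\end{proof}

\subsection{Consensus in any dimension}

A phase ends near the convex hull of its leaders, so the backbone has to be changed. Each change may weaken the links, and infinitely many changes could destroy connectivity in the limit. We therefore need a gain that does not depend on the strength of the links.

\begin{prop}\label{prop:progress}
Let $K$ be chained, with $1\le\diam K\le D$, and let $\delta=1/(4D)$. Some strategy leads from $K$ to a chained set $K'$ such that $h_{K'}(e)\le h_K(e)-\delta^3$ for some unit vector $e$.
\end{prop}

\begin{proof}
Let $v,v'\in K$ realize the diameter, and let $e=(v-v')/|v-v'|$. We regard $v$ as a fixed point of space. Since $\conv K\subset\bar B(v',|v-v'|)$,
\begin{equation}\label{eq:cap}
e\cdot(v-x)\ge\frac{|x-v|^2}{2D}=2\delta|x-v|^2\qquad\text{for all }x\in\conv K.
\end{equation}
Call a point $z$ of a set $\hat K$ a \emph{pivot} if $|z-v|\ge\delta$ and $\hat K\cap B(v,\delta)\subset B(z,1)$.

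It suffices to reach a chained set with a pivot. Indeed, a backbone containing a pivot does not meet $B(v,\delta)$. By \eqref{eq:cap}, it lies in the half-space $\{e\cdot x\le e\cdot v-2\delta^3\}$. A long enough phase based on it then gives $K'$.

Suppose that no strategy reaches a chained set with a pivot. Let $S$ be a backbone of $K$ containing $v$. It has at least two elements, since $|v-v'|\ge1$. Any agent in the shell $\{\delta\le|x-v|\le1-\delta\}$ is a pivot. Hence, during any succession of phases based on $S$, no agent enters or leaves $B(v,\delta)$. Run one such phase. There are two cases.

\emph{Case 1: at some time, an agent $y\in B(v,\delta)$ satisfies $|y-s|<1$ for a leader $s\ne v$.}
Stop there, add $y$ to the relays, and start a new phase based on $S$, chosen by Proposition \ref{prop:phase}(iii) for the pair $(y,s)$. The agent $y$ stays in $B(v,\delta)$, where $G(y-v)\ge g_0:=\min_{|x|\le1/4}G(x)>0$. The weights of $v$ and $s$ thus satisfy $w_v\le\varepsilon w_s/g_0$. By \eqref{eq:cap}, every leader $s_j\ne v$ satisfies $e\cdot(s_j-y)\le-2\delta+\delta=-\delta$. Taking $\varepsilon=g_0a_*\delta/(2L)$, we obtain
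\[
\frac d{dt}\,e\cdot y\le Lw_v-a_*\delta\,w_s\le-\tfrac12a_*\delta\,w_s\le-\tfrac12a_*\delta\kappa
\]
at all times. This is impossible, since $y$ is bounded.

\emph{Case 2: this never happens.}
The agents in $B(v,\delta)$ then solve $\dot x=w_v\phi(v-x)$ with $w_v\ge\kappa$, so they converge uniformly to $v$. At each time, the connected graph $\Gamma_\theta$ contains a relay $z$ adjacent both to $v$ and to another leader. By assumption, $z\notin B(v,\delta)$. Moreover $|z-v|\le\max\{|x|:G(x)\ge\theta\}<1$, and this bound is independent of time. For large times $z$ is therefore a pivot, again a contradiction.
\end{proof}

We can now answer Problem \ref{pb:1} for all populations with a connected confidence graph.

\begin{theorem}\label{th:consensus}
Assume Hypothesis \ref{hyp:a}, and let $d\ge1$. Every probability measure on $\R^d$ with compact chained support is uniformly controllable to consensus. In particular, if the initial confidence graph of \eqref{eq:micro} is connected, then for any positive initial weights some admissible control makes all the $x_i$ converge to the same point.
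\end{theorem}

\begin{proof}
Let $D=\diam K_0$. Apply Proposition \ref{prop:progress} repeatedly, with this value of $D$, as long as the diameter is at least $1$. At each step, the function $h_K-h_{K'}$ is nonnegative and $2D$-Lipschitz on the sphere, and it is at least $\delta^3$ somewhere. So $W$ decreases by at least a positive constant depending only on $d$ and $D$. Since $0\le W\le D$, the diameter is less than $1$ after finitely many steps. We conclude by Proposition \ref{prop:real}(i).
\end{proof}

\begin{remark}
The number of steps is bounded in terms of $d$ and $\diam K_0$ only. It does not depend on the kernel, on the number of agents, or on how close the links are to breaking. The duration of the steps does depend on the data.
\end{remark}

\subsection{Choice of the target}

On the line, Problems \ref{pb:1} and \ref{pb:2} can be solved completely.

\begin{theorem}\label{th:line}
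Assume Hypothesis \ref{hyp:a}. Let $d=1$, and suppose that $K_0$ is not a single point. If $K_0$ is not chained, then $\Reach(\mu_0)=\emptyset$. If $K_0$ is chained, then $\Reach(\mu_0)=(\min K_0,\max K_0)$, and $\mu_0$ is uniformly controllable to each point of this interval.
\end{theorem}

\begin{proof}
A compact subset of $\R$ that is not chained has a gap of length at least $1$. The negative statements thus follow from Proposition \ref{prop:basic}. For the positive ones, note that the flow preserves the order of the agents. We first prove the following.

\smallskip
\emph{Claim. Let $K\subset\R$ be chained and let $\varepsilon>0$. Some strategy keeps the set chained at all times, raises its minimum by at most $\varepsilon$, and ends with diameter at most $\varepsilon$.}
\smallskip

The construction of a backbone, started at $s_1=\min K$, gives agents $s_1,\dots,s_k$ and $f_1,\dots,f_{k-1}$ with
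\begin{equation}\label{eq:ladder}
s_{j+1}-s_j\ge1,\qquad s_{j+1}-1<f_j<s_j+1\qquad(1\le j<k),
\end{equation}
and $\max K<s_k+1$. We call this a \emph{ladder} of length $k$. The agent $f_j$ lies strictly between $s_j$ and $s_{j+1}$, and sees no other leader. Choose positive weights with $w_j\phi(f_j-s_j)=w_{j+1}\phi(s_{j+1}-f_j)$. Then all the $s_j$ and $f_j$ are at rest, while each agent in $(s_k,s_k+1)$ decreases to $s_k$. We call this \emph{holding} $s_1,\dots,s_k$. It only requires \eqref{eq:ladder}.

If $k=1$, holding proves the claim. By induction, it suffices to pass from a ladder of length $k\ge2$ to one of length $k-1$, keeping the set chained and moving $s_1$ arbitrarily little. Denote by $s$, $f$ and $v$ the moving agents $s_{k-1}$, $f_{k-1}$ and $\max K$. We choose a small $\zeta\le1/4$, and then a much smaller $\eta>0$.
\begin{enumerate}
\item Hold $s_1,\dots,s_k$ until $\ell:=v-f<1$. This is possible because $s_k<f+1$.
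\item Give all the mass to $s_k$ until $f=s+1-\eta$. The agent $s$ and those to its left do not move, and $v-f\le\ell$ throughout.
\item Give all the mass to $f$ until $v-f\le\zeta$. This takes a time at most $T_\zeta$, independent of $\eta$. Since $\dot s\le L(s-f+1)$, the agent $s$ moves to the right by at most $\eta e^{LT_\zeta}$. For small $\eta$, the $s_j$ and $f_j$ with $j\le k-2$ do not move, and \eqref{eq:ladder} persists for $j\le k-2$. At the end, $v\le s+1+\zeta$.
\item Hold $s_1,\dots,s_{k-1}$ until $f=s+1/2$. Throughout this step, $v-f\le1/2+\zeta$.
\item Give all the mass to $f$ for a time $2\zeta/c$, where $c=\min_{[1/2,3/4]}\phi$. As long as $v\ge s+1$, we have $v-f\in[1/2,3/4]$ and $\dot v\le-c$. Hence $v<s+1$ at the end. During this step, $s$ moves to the right, the $s_j$ with $j\le k-2$ are at rest, and no agent moves by more than $2L\zeta/c$.
\end{enumerate}
For small $\zeta$ and $\eta$, we have obtained a ladder of length $k-1$, and $s_1$ has moved as little as we wish. The original ladder persists during the first step. Afterwards, consecutive terms of $s_1,f_1,\dots,s,f,v$ stay at distance less than $1$. The set is thus always chained, and the claim is proved.

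Now let $\min K_0<x^*<\max K_0$. Apply the claim with $2\varepsilon<x^*-\min K_0$, and stop at the first time when $\max K_t\le x^*+1/4$. At that time, the set is chained and $x^*$ is still interior to its hull. The reflected argument then gives
\[
x^*-1/4\le\min K_t<x^*<\max K_t\le x^*+1/4 .
\]
Choose $r>0$ with $[x^*-r,x^*+r]\subset\Omega_t$. For $\lambda$ in this interval, give the two extreme agents the constant weights whose barycenter is $\lambda$. By Proposition \ref{prop:basic}, all agents converge to $\lambda$, uniformly in $\lambda$. Proposition \ref{prop:real}(ii) concludes the proof.
\end{proof}

In the plane, the need to keep everyone can confine the consensus to an arbitrarily small fraction of the convex hull.

\begin{prop}\label{prop:example}
Assume Hypotheses \ref{hyp:a} and \ref{hyp:flat}, and let $0<H<1/2$. Consider the chained configuration
\[
x_1=(-1+\eta,0),\qquad x_2=(1-\eta,0),\qquad x_3=(0,0),\qquad x_4=(0,1/2),
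\]
with arbitrary positive weights. If $\eta>0$ is small enough, then $\Reach(\mu_0)\subset\R\times[0,H]$.
\end{prop}

\begin{proof}
Let $\delta>0$ be small in terms of $H$ and $a$, and let $\eta<\delta/20$. Suppose that consensus occurs at a height greater than $H$. Then at all times some agent is higher than $H$. Let $\tau<\infty$ be the first time when $x_3$ leaves $(-\delta,\delta)\times(-\infty,H/2)$, or $x_1$ leaves $B((-1,0),\delta/10)$, or $x_2$ leaves $B((1,0),\delta/10)$.

On $[0,\tau]$, the agent higher than $H$ must be $x_4$. For small $\delta$, the set $[-2\delta,2\delta]\times[H/2,1/2]$ is at distance greater than $1$ from $x_1$ and $x_2$. By continuity, $x_4$ sees only $x_3$, and its abscissa stays in $[-\delta,\delta]$. Its height decreases at rate at least $m_3a_*H/2$, where $a_*=\min_{[0,3/4]}a$. Hence $\int_0^\tau m_3\le1/(a_*H)$. The agents $x_1$ and $x_2$ can see only $x_3$, at distance at least $1-2\delta$. They move by at most $\omega(2\delta)/(a_*H)<\delta/20$. So it is $x_3$ that exits at time $\tau$.

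If $x_3(\tau)$ has height $H/2$, the sets $\{x_1\}$, $\{x_2\}$ and $[x_3,x_4]$ are at mutual distance greater than $1$. Otherwise, by symmetry, its abscissa is $-\delta$. The linear form $x\mapsto(1,-2\delta/H)\cdot x$ is then at most $-\delta$ at $x_1$, $x_3$ and $x_4$. For small $\delta$, it follows that
\[
\dist\big(x_2,\conv\{x_1,x_3,x_4\}\big)\ge\frac{1+\delta}{\sqrt{1+4\delta^2/H^2}}-\frac\delta{10}>1 .
\]
Both cases contradict Proposition \ref{prop:basic}(ii).
\end{proof}

\section{Control with variable total mass}

Lowering all the weights slows down the opinions. In \cite{PP}, this effect is used to prevent consensus. Combined with the uniformity in Theorem \ref{th:consensus}, it can instead produce consensus, with no lower limit on the strength of the control.

\begin{theorem}\label{th:small}
Assume Hypothesis \ref{hyp:a}, and let $K_0\subset\R^d$ be connected. For every $\alpha>0$, there is a control of finite duration with $|u|\le\alpha$, not required to conserve mass, that steers \eqref{eq:mf} to consensus.
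\end{theorem}

\begin{proof}
Let $\bar\mu_t$ be the uncontrolled solution. The control $u\equiv-\alpha$ on $[0,n]$ leads to the measure $\sigma_n\bar\mu_{(1-\sigma_n)/\alpha}$, where $\sigma_n=e^{-\alpha n}$. As $n\to\infty$, the probability measures $\bar\mu_{(1-\sigma_n)/\alpha}$ approximate $\bar\mu_{1/\alpha}$ in the sense of Definition \ref{def:unif}. The support of $\bar\mu_{1/\alpha}$ is a continuous image of $K_0$, so it is connected. By Theorem \ref{th:consensus}, for large $n$ these measures are steered to consensus by admissible controls $u^n$, with $|u^n|\le\alpha_0$ and $\alpha_0$ independent of $n$.

If $(\mu_t,u)$ solves \eqref{eq:mf}, so does $(\sigma\mu_{\sigma t},\sigma u(\sigma t,\cdot))$ for any $\sigma>0$. It remains to choose $n$ with $\sigma_n\alpha_0\le\alpha$, and to apply $\sigma_nu^n(\sigma_n(t-n),\cdot)$ for $t\ge n$.
\end{proof}

\section{Exact controllability of the mean-field equation}\label{sec:mf}

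In this section we assume Hypotheses \ref{hyp:a} and \ref{hyp:flat}, and we solve Problem \ref{pb:2} for connected supports. The idea is to shrink the convex hull at a definite rate, while letting it drift away from the target at an arbitrarily smaller rate.

\subsection{Instantaneous decrease of the mean width}

We use two facts on a compact set $K\subset\R^d$, see \cite{Sch}. For almost every unit vector $e$, the form $e\cdot x$ has a unique maximizer $x_K(e)$ on $K$. Such unique maximizers are called \emph{exposed points}, and by Straszewicz's theorem their closed convex hull is $\conv K$.

For a finitely supported probability measure $\nu$ on $K$, set
\[
\mathcal D(K,\nu)=\iint e\cdot\phi\big(x_K(e)-y\big)\,de\,d\nu(y).
\]
The integrand is nonnegative. If $K^m\to K$ in the Hausdorff distance, then $x_{K^m}(e)\to x_K(e)$ for almost every $e$, so $\mathcal D$ is jointly continuous. Along a strategy with continuous weights, we may differentiate the maximum defining $h_{K_t}(e)$ whenever the maximizer is unique. Dominated convergence then gives
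\begin{equation}\label{eq:dW}
\frac d{dt}W(K_t)=-\mathcal D\big(K_t,(X_t)_\#\nu_t\big).
\end{equation}

\begin{prop}\label{prop:local}
Fix $n\in\mathbb N$ and $r,D,\varepsilon>0$. The following holds for all small enough $\kappa>0$. Let $K\subset\Omega_0$ be compact and connected, with $\diam K\ge r/2$. Let $x_1,\dots,x_n\in K$, $\pi\in\Delta_n$ and $|\xi|\le D$ satisfy
\begin{equation}\label{eq:kkt}
|\xi\cdot(x_i-x_j)|\le\kappa\qquad\text{whenever }\pi_i\pi_j>0 .
\end{equation}
Then there is a finitely supported probability measure $\nu$ on $K$ such that
\begin{equation}\label{eq:good}
\mathcal D(K,\nu)>\kappa,\qquad \mathcal E(\nu):=\sum_i\pi_i\,\xi\cdot V[\nu](x_i)<\varepsilon\,\mathcal D(K,\nu).
\end{equation}
\end{prop}

\begin{proof}
Suppose that there are counterexamples $(K^m,x^m,\pi^m,\xi^m)$ with $\kappa_m\to0$. A subsequence converges to some $(K,x,\pi,\xi)$. The set $K$ is connected, $\diam K\ge r/2$, and $\xi\cdot x_i$ takes a single value $b$ on the indices with $\pi_i>0$. It suffices to find, for this limit, a measure $\nu$ with $\mathcal D(K,\nu)>0$ and $\mathcal E(\nu)<\varepsilon\mathcal D(K,\nu)$. Moving its atoms to nearby points of $K^m$ then gives a contradiction for large $m$.

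Let $v=x_K(e_0)$ be an exposed point. Since $x_K(e)\to v$ as $e\to e_0$, and $e_0\cdot(v-y)>0$ for $y\in K\setminus\{v\}$,
\begin{equation}\label{eq:pos}
\mathcal D(K,\delta_y)>0\qquad\text{if }y\in K\text{ and }0<|y-v|<1 .
\end{equation}
As $K$ is connected, for every small $\eta>0$ it contains a point $y_\eta$ with $|y_\eta-v|=\eta$. Put $\bar\pi=\sum_i\pi_i\delta_{x_i}$. We distinguish three cases.

If $\xi\cdot x=b$ on all of $K$, then $\mathcal E\equiv0$, and we take $\nu=\delta_{y_\eta}$.

If $\mathcal D(K,\bar\pi)>0$, we take $\nu=\bar\pi$. Indeed $\mathcal E(\bar\pi)=0$, because $\phi$ is odd.

In the remaining case, we can choose the exposed point $v$ with $\xi\cdot v\ne b$. Then $v$ is not an atom of $\bar\pi$. Since $\mathcal D(K,\bar\pi)=0$, \eqref{eq:pos} shows that all atoms of $\bar\pi$ are at distance at least $1$ from $v$. For $\nu=\frac12(\delta_v+\delta_{y_\eta})$, we therefore have $|\mathcal E(\nu)|\le D\,\omega(\eta)=o(\eta)$. On the other hand, let $O$ be a neighborhood of $e_0$ in the sphere on which $|x_K(e)-v|\le1/4$, and let $a_*=\min_{[0,1/2]}a$. For $\eta\le1/4$,
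\[
\mathcal D(K,\nu)\ge\frac{a_*}2\int_O\Big(e\cdot(x_K(e)-v)+e\cdot(x_K(e)-y_\eta)\Big)de
\ge\frac{a_*}2\int_O|e\cdot(y_\eta-v)|\,de\ge c\,\eta .
\]
The second inequality holds because both terms are nonnegative. The third holds, with $c>0$ independent of $\eta$, because $z\mapsto\int_O|e\cdot z|\,de$ is a norm on $\R^d$. Any small enough $\eta$ is suitable.
\end{proof}

\subsection{Control to a prescribed target}

\begin{theorem}\label{th:meanfield}
Assume Hypotheses \ref{hyp:a} and \ref{hyp:flat}. Let $\mu_0$ be a probability measure on $\R^d$ whose support is compact, connected and not contained in a hyperplane. Then
\[
\Reach(\mu_0)=\Oopen_0 ,
\]
and $\mu_0$ is uniformly controllable to every $x^*\in\Oopen_0$.
\end{theorem}

\begin{proof}
One inclusion is in Proposition \ref{prop:basic}. Let $x^*\in\Oopen_0$ and $D=\diam K_0$. Choose $z_1,\dots,z_n\in K_0$ and $r\in(0,1/2]$ with $\bar B(x^*,r)\subset\conv\{z_1,\dots,z_n\}$. Choose $\varepsilon$, and then $\kappa$ as in Proposition \ref{prop:local}, so that $\kappa+2\varepsilon D<r^2/4$.

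We work in the Banach space $\mathcal B=C(K_0;\R^d)\times\R^d$. For $(X,\lambda)\in\mathcal B$, write $x_i=X(z_i)$ and define
\[
E(X,\lambda)=\min_{\pi\in\Delta_n}\ \frac12\Big|\sum_i\pi_ix_i-\lambda\Big|^2+\frac\kappa2|\pi|^2 .
\]
By strict convexity, the minimizer $\pi$ is unique and depends continuously on $(X,\lambda)$. So $E$ is $C^1$, with $\nabla_{x_i}E=\pi_i\xi$, where $\xi=\sum_i\pi_ix_i-\lambda$. The derivative of $E$ along the field $V[\nu]$ is thus the quantity $\mathcal E(\nu)$ of \eqref{eq:good}. By optimality, $\xi\cdot x_i+\kappa\pi_i$ takes the same value for all $i$ with $\pi_i>0$, which gives \eqref{eq:kkt}.

Let $\mathcal Z\subset\mathcal B$ be the closed set on which $X(K_0)\subset\Omega_0$, $\diam X(K_0)\ge r/2$ and $\lambda\in\bar B(x^*,r)$. At each point of $\mathcal Z$, the set $X(K_0)$ is connected and $|\xi|\le D$. Proposition \ref{prop:local} provides a finitely supported probability measure $\nu$ on $K_0$ such that $X_\#\nu$ satisfies \eqref{eq:good}. The same $\nu$ works on an open neighborhood of this point. To the open set $\mathcal B\setminus\mathcal Z$, we assign an arbitrary Dirac mass on $K_0$.

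Every open cover of a metric space admits a locally finite, locally Lipschitz partition of unity. We use one to average these measures, and call the result $\nu[X,\lambda]$. The inequalities \eqref{eq:good} are preserved by convex combinations, so $X_\#\nu[X,\lambda]$ satisfies them at every point of $\mathcal Z$.

For $\lambda\in\bar B(x^*,r)$, solve \eqref{eq:flow} with the feedback $\nu_t=\nu[X_t,\lambda]$. The right-hand side is bounded and locally Lipschitz on $\mathcal B$. The solution $X_t^\lambda$ is therefore global, and continuous in $(t,\lambda)$. Initially, $E\le\kappa/2$. As long as $\diam K_t^\lambda\ge r/2$, the trajectory lies in $\mathcal Z$, and \eqref{eq:dW} and \eqref{eq:good} give
\[
\frac{dW}{dt}<-\kappa,\qquad \frac d{dt}(E+\varepsilon W)<0 .
\]
Hence the diameter reaches $r/2$ at some time $t_\lambda\le T:=D/\kappa$, and at that time $E\le\kappa/2+\varepsilon D$. It follows that $\dist(\lambda,\Omega^\lambda_{t_\lambda})\le\sqrt{2E}<r/2$. Since the hulls are nonincreasing,
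\[
K_T^\lambda\subset\Omega^\lambda_{t_\lambda}\subset B(\lambda,r).
\]

The points $(X_t^\lambda,\lambda)$, for $t\in[0,T]$ and $\lambda\in\bar B(x^*,r)$, form a compact subset of $\mathcal B$. Only finitely many functions of the partition of unity are nonzero on it. We have thus built strategies with a common finite set of leaders, and with weights continuous in $(t,\lambda)$. Proposition \ref{prop:real}(ii) concludes the proof.
\end{proof}

\begin{remark}
The theorem has a direct consequence for \eqref{eq:micro}. Draw $N$ agents independently from such a measure $\mu_0$, give them equal weights, and fix $x^*\in\Oopen_0$. Almost surely, for all large $N$, they can be steered exactly to $x^*$, with a control bound and a duration independent of $N$.
\end{remark}

\section*{Conclusion}

For Lipschitz forces that are attractive within a finite radius, a connected confidence graph is enough for the weights of influence to enforce consensus, in any dimension and for any bounded population. The freedom to choose the common opinion depends on the geometry. It is complete on the line. For kernels with zero slope at the confidence radius, it is also complete for connected supports in any dimension, whereas it can be severely limited for a few agents in the plane.

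Several questions remain. Our arguments give no explicit estimate of the control bound or of its duration. They do not cover the discontinuous kernel $a=\mathbf 1_{[0,1)}$, for which the flow does not depend continuously on the data. We do not know whether Hypothesis \ref{hyp:flat} can be removed from Theorem \ref{th:meanfield}. Finally, in dimension $d\ge2$, it remains to describe $\Reach(\mu_0)$ for general finite configurations, including those whose graph is not connected.

\end{document}
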